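\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Hyperbolic Bounds for Noisy File Retrieval\\ in DNA-Based Data Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Files stored in DNA are read by sampling encoded strands at random. The hyperbolic bound $\sum_i s_i/E_i\le1$ is a conjectured relation between the dimensions $s_i$ and the expected retrieval times $E_i$ of two linearly encoded files under error-free reads. We prove sharp bounds of this form when reads may be wrong but their indices are known. They hold for nonlinear codes, any sampling distribution, and any number of files of any sizes. If retrieval continues until the sampled indices guarantee detection of $L\ge1$ errors, then $\sum_i s_i/(E_i-L)\le1$. If reads pass through a memoryless channel with bounded likelihood ratios, then for arbitrary stopping rules $\sum_i s_i/E_i$ is at most the channel capacity in symbols per read, up to a factor that tends to one with the error probability. In both settings, random access to one symbol costs as much as reading the whole archive, so the gains known for noiseless random access disappear. For a fixed number of files and a number of worst-case errors proportional to the total dimension, we also determine the asymptotic region of retrieval times of linear codes over growing fields. It is attained by dividing the files into groups and encoding each group with its own MDS code. For two files, we determine this region for every allowed fraction of mixed columns.
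\end{abstract}

\section{Introduction}

A DNA archive is an unordered pool of short strands, and a sequencer returns randomly chosen members of this pool. The cost of a request is therefore governed by the number of reads that must be collected before it can be decoded. Bar-Lev et al.~\cite{cover} posed the problem of choosing a code that minimizes the expectation of this number. Much of the later work concerns random access, where one of $k$ information symbols is requested~\cite{comb,first,wang}. Uncoded storage needs $k$ reads on average, while the codes of~\cite{fountain} need about $0.787k$, close to a lower bound of $\pi k/4$ for symmetric linear ensembles of bounded column weight~\cite{pi4}. Larger requests are treated in~\cite{abraham,generalized}.

Bar-Lev~\cite{barlev} asked which pairs of expected retrieval times $(E_1,E_2)$ are possible for two files of dimensions $s_1,s_2$, and conjectured that linear codes obey the \emph{hyperbolic bound}
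\begin{equation}\label{eq:conj}
\frac{s_1}{E_1}+\frac{s_2}{E_2}\le1
\end{equation}
unless $s_1=s_2=1$. Vlachos and Bar-Lev~\cite{vb} proved~\eqref{eq:conj} for systematic codes without zero columns in which at most $(k-2)/2$ columns are \emph{mixed}, that is, involve both files. They asked for extensions to nonsystematic codes, to several files, to nonuniform sampling, and to reads with errors, and whether file-dedicated MDS codes are Pareto-optimal.

The bounds and gains just described assume error-free reads. Errors have been modeled by requiring several copies of each strand~\cite{cover}, and particular concatenated schemes have been analyzed for recovery of the whole archive~\cite{hanna,dupraz}. We know of no earlier converse for the tradeoff between expected file retrieval times that accounts for errors.

In this work, we answer the questions of~\cite{vb} in noisy models, assuming that the index of every read is known. There are three main results.
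\begin{enumerate}
\item \emph{Worst-case errors.} Suppose that retrieval stops once the sampled indices guarantee detection of $L\ge1$ wrong reads; correcting $e$ of them corresponds to $L=2e$. Then every code satisfies $\sum_i s_i/(E_i-L)\le1$ (Theorem~\ref{thm:worst}). When sampling is uniform and errors are counted per strand, this solves the random-access problem exactly at every length $n\ge k+L$ for which an MDS code exists.
\item \emph{Random errors.} Suppose that reads pass through a memoryless channel with bounded likelihood ratios and capacity $C$ nats. As the error probability tends to zero, all codes over $\F_q$ and all stopping rules satisfy $\sum_i s_i\ln q/E_i\le(1+o(1))C$, uniformly in the number and sizes of the files (Theorem~\ref{thm:random}). In this limit the optimal cost of random access is asymptotically $k\ln q/C$.
\item \emph{Linear codes with many errors.} For a fixed number of files, a worst-case error budget proportional to $k$, and growing fields, we find the exact asymptotic region of linear codes (Theorem~\ref{thm:region}). It is a union of hyperbolic regions, one for each way of grouping the files. For two files, we find the exact value of a given fraction of mixed columns (Theorem~\ref{thm:mixed}) and decide when file-dedicated MDS codes are asymptotically Pareto-optimal.
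\end{enumerate}
The presence of errors is essential to the proofs, and we make no claim about the noiseless conjecture~\eqref{eq:conj}.

The closest earlier results are the converses for priority encoding transmission~\cite{pet} and multilevel diversity coding~\cite{yz}; see also~\cite{li}. They give $\sum_i s_i/u_i\le1$ when file $i$ is decodable from \emph{every} $u_i$ packets. We use their construction, and their method of telescoping Han's inequality~\cite{han}. Their conclusion does not extend to expected stopping times in general, as the constant $0.787$ shows. Our first two results show that it does extend once no single read can be trusted.

Section~\ref{sec:model} defines the models. Sections~\ref{sec:worst} and~\ref{sec:random} prove the bounds for worst-case and random errors. Section~\ref{sec:linear} treats linear codes with many errors, and Section~\ref{sec:conclusion} lists open problems.

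\section{Notation and Problem Formulation}\label{sec:model}

\subsection{Notations}

A message $x=(x_1,\ldots,x_m)\in\F_q^k$ consists of $m$ files $x_i\in\F_q^{s_i}$, where $s_i\ge1$ and $k=\sum_i s_i$. For $B\subseteq[m]:=\{1,\ldots,m\}$, put $s(B):=\sum_{i\in B}s_i$. A \emph{code} is a list of maps $f_1,\ldots,f_n:\F_q^k\to\F_q$, and strand $j$ stores $f_j(x)$. The code is \emph{linear} if $f_j(x)=x\cdot g_j$ for columns $g_j\in\F_q^k$. We write $F_i\subseteq\F_q^k$ for the coordinate subspace of file $i$.

The sequencer draws indices $\xi_1,\xi_2,\ldots$ independently from a distribution $p$ on $[n]$, which is arbitrary unless stated otherwise. Under uniform sampling, the expected number of draws needed to see $u$ distinct strands is
\[
c_n(u):=\sum_{j=0}^{u-1}\frac{n}{n-j}.
\]
Interpolated linearly, $c_n$ is increasing and convex on $[0,n]$. We set $c_n(\infty)=\infty$ and $1/\infty=0$.

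Entropy $H$, mutual information $I$, and relative entropy $D$ are measured in nats, and $h$ is the binary entropy function. For $Y=(Y_1,\ldots,Y_u)$, the tuple with $Y_a$ omitted is $Y_{\sim a}$.

\subsection{Retrieval with Worst-Case Errors}

Errors may be counted in two ways. Each gives an exchangeable sequence $\zeta_1,\zeta_2,\ldots$ of indices, which we call \emph{observations}.
\begin{itemize}
\item In the \emph{read model}, each read may be wrong separately, and $\zeta_a=\xi_a$.
\item In the \emph{strand model}, all reads of a strand count as one possibly wrong symbol. Here $p$ is uniform, and $\zeta_1,\ldots,\zeta_n$ lists the indices in order of first appearance. This order is uniformly random and independent of the times at which new indices appear.
\end{itemize}

\begin{definition}
The \emph{separation} of file $i$ after $u$ observations is
\[
d_i(u):=\min_{x,x':\,x_i\ne x_i'}\bigl|\{a\le u:f_{\zeta_a}(x)\ne f_{\zeta_a}(x')\}\bigr|.
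\]
For an integer budget $L\ge0$, let $T_i:=\min\{u:d_i(u)>L\}$, with $\min\emptyset=\infty$. The expected number of reads needed for file $i$ is $E_i:=\E[T_i]$ in the read model and $E_i:=\E[c_n(T_i)]$ in the strand model.
\end{definition}

This is the separation of unequal error protection~\cite{dr}, applied to the sampled positions. The condition $d_i(u)>L$ says that $L$ wrong observations cannot cause an undetected error in file $i$. For $L=2e$, it says that the file can be decoded despite any $e$ wrong observations. The case $L=0$ is the model of~\cite{barlev,vb}.

The time $T_i$ depends only on the indices. For linear codes this loses nothing in the worst case, since before $T_i$ every message has a competitor with a different $i$-th file at distance at most $L$.

Three properties follow from the definition. Adding an observation increases the separation by zero or one. Replacing an observation changes it by at most one. The separation of a concatenation of blocks of observations is at least the sum of their separations.

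\subsection{Retrieval with Random Errors}

Here the message $X$ is uniform. Read $a$ is the pair $Y_a$ formed by $\xi_a$ and the output of an independent use of a channel $Q$ on input $f_{\xi_a}(X)$. The channel has a finite output alphabet and capacity $C>0$. We assume that for some $\Gamma<\infty$,
\begin{equation}\label{eq:ratio}
Q(y\mid b)\le\Gamma\,Q(y\mid b')\qquad\text{for all outputs $y$ and all }b,b'\in\F_q.
\end{equation}
This holds, for example, whenever all transition probabilities are positive. Write $Y^u:=(Y_1,\ldots,Y_u)$.

\begin{definition}
File $i$ is \emph{retrieved with error probability at most $\epsilon$} if there are an almost surely finite stopping time $\tau_i\ge1$ for $Y_1,Y_2,\ldots$ and a function of $Y^{\tau_i}$ that equals $X_i$ with probability at least $1-\epsilon$. In this model, $E_i:=\E[\tau_i]$.
\end{definition}

\section{The Hyperbolic Bound for Worst-Case Errors}\label{sec:worst}

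\subsection{Leaving Out One Observation}

Both hyperbolic bounds rest on the following inequality. Its left side is Han's dual total correlation~\cite{han}.

\begin{lemma}\label{lem:loo}
For finitely valued random variables $Y=(Y_1,\ldots,Y_u)$ and $W$,
\[
\sum_{a=1}^uH(Y_{\sim a})-(u-1)H(Y)\ \ge\ I(W;Y)-\sum_{a=1}^uI(W;Y_a\mid Y_{\sim a}).
\]
\end{lemma}

\begin{IEEEproof}
The left side equals $H(Y)-\sum_aH(Y_a\mid Y_{\sim a})$. Subtracting the right side leaves $H(Y\mid W)-\sum_aH(Y_a\mid Y_{\sim a},W)$, which is nonnegative by the chain rule and the fact that conditioning reduces entropy.
\end{IEEEproof}

\begin{theorem}\label{thm:worst}
Let $L\ge1$. In the read and strand models, every code satisfies
\begin{equation}\label{eq:worst}
\sum_{i=1}^m\frac{s_i}{\E[T_i]-L}\ \le\ \E\left[\sum_{i=1}^m\frac{s_i}{T_i-L}\right]\ \le\ 1.
\end{equation}
In particular, $\sum_i s_i/(E_i-L)\le1$ in the read model, for every sampling distribution.
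\end{theorem}

\begin{IEEEproof}
The first inequality is Jensen's. If $d_i(u)>L$, then $d_i(u-L+1)>1$. Hence it suffices to prove the second inequality for $L=1$, in which case $T_i\ge2$.

Let $X$ be uniform and put $S_u:=\sum_{i:T_i\le u}s_i$. Fix the indices $\zeta_1,\ldots,\zeta_u$, let $Y_a=f_{\zeta_a}(X)$, and let $W$ consist of the files with $T_i\le u$. These files have separation at least two, so $W$ is a function of $Y_{\sim a}$ for every $a$. The right side of Lemma~\ref{lem:loo} is therefore $H(W)=S_u\ln q$.

Let $r_u$ be the average of $H(Y)/\ln q$ over the indices. By exchangeability, the lemma gives $\E[S_u]\le ur_{u-1}-(u-1)r_u$, that is,
\[
\frac{\E[S_u]}{u(u-1)}\le\frac{r_{u-1}}{u-1}-\frac{r_u}{u}\qquad(u\ge2).
\]
Also $\E[S_u]\le r_u$, since $W$ is a function of $Y$. For $2\le T\le N$ we have $\frac1{T-1}=\sum_{u=T}^N\frac1{u(u-1)}+\frac1N$. Consequently,
\[
\E\left[\sum_{i:T_i\le N}\frac{s_i}{T_i-1}\right]
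=\sum_{u=2}^N\frac{\E[S_u]}{u(u-1)}+\frac{\E[S_N]}{N}\le r_1\le1.
\]
Take $N=n$ in the strand model, and let $N\to\infty$ in the read model.
\end{IEEEproof}

\subsection{Tightness and Random Access}

\begin{corollary}\label{cor:pet}
Let $L\ge1$, and let $u_1,\ldots,u_m\le n-L$ be positive integers. In the strand model, some code of length $n$ over some field has $E_i\le c_n(u_i+L)$ for all $i$ if and only if $\sum_i s_i/u_i\le1$.
\end{corollary}

\begin{IEEEproof}
If such a code exists, then $\E[T_i]\le u_i+L$ by convexity of $c_n$, and~\eqref{eq:worst} applies.

For the other direction we use the construction of~\cite{pet}. Let $\rho$ be a common multiple of the $u_i$, let $q_0\ge n$ be a prime power, and let $q=q_0^\rho$. View the strands as the columns of a $\rho\times n$ array over $\F_{q_0}$. Give $\rho s_i/u_i$ rows to file $i$, and encode each of them with an $[n,u_i]$ Reed--Solomon code. Any $u$ distinct strands then give file $i$ separation at least $u-u_i+1$.
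\end{IEEEproof}

These codes are linear over $\F_{q_0}$ but in general not over $\F_q$. In the read model with uniform sampling they also have $E_i\le c_n(u_i+L)$, which tends to $u_i+L$ as $n\to\infty$. Thus Theorem~\ref{thm:worst} describes the retrieval times of arbitrary codes, over all lengths and fields, to within one read per file.

\begin{corollary}\label{cor:access}
Let $L\ge1$ and $n\ge k+L$. Every code satisfies
\[
\max_iE_i\ \ge\ \frac1k\sum_i s_iE_i\ \ge\
\begin{cases}
k+L&\text{in the read model},\\
c_n(k+L)&\text{in the strand model}.
\end{cases}
\]
Every $[n,k]$ MDS code attains the second bound. Under uniform sampling, MDS codes approach the first as $n\to\infty$.
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:worst} and the Cauchy--Schwarz inequality, $\sum_i s_i(\E[T_i]-L)\ge k^2$. This is the first bound, and the second follows by convexity of $c_n$. In an MDS code, any $k+L$ distinct strands give every file separation at least $L+1$.
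\end{IEEEproof}

For $m=k$, this is the random-access problem. Detecting a single wrong read raises its optimal cost from below $0.79k$, for large $k$, to $k+1$. Since an MDS code retrieves all files within the stated time, it is also optimal for the noisy versions of the worst-case objectives of~\cite{abraham,generalized}.

\section{The Hyperbolic Bound for Random Errors}\label{sec:random}

The preceding proof used a variable $W$ that survives the loss of any one observation. Under random errors we replace it by a randomized estimate that reacts very little to any one read. The idea of gaining stability by tempering a score comes from the exponential mechanism of differential privacy~\cite{mt}.

\subsection{A Slowly Changing Estimate}

\begin{lemma}\label{lem:stable}
There is a positive function $\psi=\psi(\epsilon)$, depending only on $\Gamma$ and tending to zero as $\epsilon\to0$, such that the following holds for all sufficiently small $\epsilon>0$. If file $i$ is retrieved with error probability at most $\epsilon$, then there are distributions $R_{i,u}$ on $\F_q^{s_i}\cup\{*\}$, $u\ge0$, each a symmetric function of $Y^u$, such that a sample $W_{i,u}$ from $R_{i,u}$ satisfies
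\begin{align}
I(W_{i,u};X_i)&\ge\bigl(\Pr[\tau_i\le u]-\psi\bigr)\,s_i\ln q,\label{eq:gain}\\
\sum_{u\ge1}\E\bigl[D(R_{i,u}\|R_{i,u-1})\bigr]&\le\psi\,s_i\ln q.\label{eq:cost}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $b:=s_i\ln q\ge\ln2$. Let $P_u$ be the conditional distribution of $X_i$ given $Y^u$, which is symmetric in the reads, and let
\[
Z_u:=\epsilon+1-\max_vP_u(v).
\]
Since $P_u$ is a martingale, $Z_u$ is a supermartingale with values in $[\epsilon,2]$. The assumption on the decoder gives $\E[Z_{\tau_i}]\le2\epsilon$. By~\eqref{eq:ratio} and Bayes' rule, $P_u(v)\ge P_{u-1}(v)/\Gamma$ for every $v$, and hence $Z_u\ge Z_{u-1}/\Gamma$. Define
\[
\kappa:=\bigl(\ln\tfrac1\epsilon\bigr)^{-3/4},\qquad
\omega:=\epsilon^{\kappa/4},\qquad
w_u:=\frac{1}{1+(Z_u/\sqrt\epsilon)^{\kappa}}.
\]
Both $\omega$ and $\kappa^2\ln(2/\epsilon)$ tend to zero with $\epsilon$. We take $\epsilon$ so small that $\kappa\le1$ and $\pi:=\omega+2\epsilon^{1/4}\le1/2$. Note that
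\begin{equation}\label{eq:w}
w_u\le\omega\ \text{ if }Z_u\ge\epsilon^{1/4},\qquad
w_u\ge1-\omega\ \text{ if }Z_u\le\epsilon^{3/4},\qquad
w_u\le\Gamma w_{u-1}.
\end{equation}
Let $W=W_{i,u}$ be a fresh sample from $P_u$ with probability $w_u$, and let $W=*$ otherwise.

We first prove~\eqref{eq:gain}. The supermartingale property gives $\E[Z_u;\tau_i\le u]\le2\epsilon$. By Markov's inequality and~\eqref{eq:w},
\[
\Pr[W\ne*]\ge\Pr[\tau_i\le u]-\pi.
\]
Given $Y^u$, a sample from $P_u$ differs from $X_i$ with probability at most $2Z_u$. By~\eqref{eq:w}, the event $W\notin\{X_i,*\}$ therefore has probability at most $\pi$. Revealing whether this event occurs shows that
\[
H(X_i\mid W)\le h(\pi)+\bigl(\pi+\Pr[W=*]\bigr)b.
\]
Thus $I(W;X_i)\ge(\Pr[\tau_i\le u]-2\pi)b-h(\pi)$.

For~\eqref{eq:cost}, put $\Delta_u:=\ln(Z_{u-1}/Z_u)\le\ln\Gamma$. The log-odds of $w_u$ and $w_{u-1}$ differ by $\kappa\Delta_u$. Two Bernoulli distributions whose log-odds differ by $z$ have relative entropy at most $z^2/8$, because the second derivative of $\ln(1+e^z)$ is at most $1/4$. Hence
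\begin{equation}\label{eq:split}
D(R_{i,u}\|R_{i,u-1})\le\tfrac18\kappa^2\Delta_u^2+\Gamma w_{u-1}D(P_u\|P_{u-1}).
\end{equation}
We have $\E[e^{-\Delta_u}]\le1$, and $e^{-z}-1+z\ge z^2/(2+\ln\Gamma)$ for $z\le\ln\Gamma$. It follows that $\E[\Delta_u^2]\le(2+\ln\Gamma)\E[\Delta_u]$. The $\Delta_u$ telescope, so the first terms in~\eqref{eq:split} have total expectation at most
\[
\tfrac18\kappa^2(2+\ln\Gamma)\ln(2/\epsilon).
\]
Given $Y^{u-1}$, the expectation of $D(P_u\|P_{u-1})$ equals that of $H(P_{u-1})-H(P_u)$. Let $\rho$ be the first time at which $Z_u<\epsilon^{1/4}$. Use $w_{u-1}\le\omega$ for $u\le\rho$, and $w_{u-1}\le1$ afterwards. Telescoping and Fano's inequality give
\[
\sum_{u\ge1}\E\bigl[w_{u-1}D(P_u\|P_{u-1})\bigr]
\le\omega b+\E[H(P_\rho);\rho<\infty]
\le\omega b+h(\epsilon^{1/4})+\epsilon^{1/4}b.
\]
Since $b\ge\ln2$, every error term above is at most $b$ times a quantity that depends only on $\Gamma$ and $\epsilon$ and tends to zero with $\epsilon$.
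\end{IEEEproof}

\subsection{The Bound and Its Consequences}

\begin{theorem}\label{thm:random}
For every $\Gamma$ and $\eta>0$ there is $\epsilon>0$ with the following property. For any channel satisfying~\eqref{eq:ratio}, any code, any sampling distribution, and any number of files of any dimensions, if each file is retrieved with error probability at most $\epsilon$, then
\[
(1-\eta)\sum_{i=1}^m\frac{s_i\ln q}{E_i}\le C.
\]
\end{theorem}

\begin{IEEEproof}
Choose $\epsilon$ so that $3\sqrt\psi\le\eta$ in Lemma~\ref{lem:stable}. Put $I_u:=I(X;Y^u)=H(Y^u)-uH(Y_1\mid X)$ and
\[
A_u:=uI_{u-1}-(u-1)I_u=uH(Y^{u-1})-(u-1)H(Y^u).
\]
By exchangeability, $A_u$ is the left side of Lemma~\ref{lem:loo}. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{u\ge2}\frac{A_u}{u(u-1)}\le I_1\le C.
\end{equation}

Files with $E_i=\infty$ may be ignored. For the others, let $\ell_i:=\lceil\sqrt\psi\,E_i\rceil$. At time $u$, let $W$ consist of the samples $W_{i,u}$ with $\ell_i<u$, drawn independently given $Y^u$. Data processing and independence of the files give
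\[
I(W;Y^u)\ge I(W;X)\ge\sum_{i:\ell_i<u}I(W_{i,u};X_i).
\]
By symmetry, the $u$ terms subtracted in Lemma~\ref{lem:loo} all equal $I(W;Y_u\mid Y^{u-1})$. This is at most the expected relative entropy from the law of $W$ given $Y^u$ to any distribution determined by $Y^{u-1}$. Choosing the product of the $R_{i,u-1}$ yields
\[
A_u\ge\sum_{i:\ell_i<u}\Bigl(I(W_{i,u};X_i)-u\,\E\bigl[D(R_{i,u}\|R_{i,u-1})\bigr]\Bigr).
\]
Substitute this into~\eqref{eq:tele} and apply~\eqref{eq:gain} and~\eqref{eq:cost}. We obtain
\[
C\ge\sum_i s_i\ln q\left(\E\left[\frac1{\max\{\tau_i-1,\ell_i\}}\right]-\frac{2\psi}{\ell_i}\right).
\]
Finally, $\max\{\tau_i-1,\ell_i\}\le\tau_i+\sqrt\psi\,E_i$. By Jensen's inequality, the expression in parentheses is at least
\[
\frac1{E_i}\left(\frac1{1+\sqrt\psi}-2\sqrt\psi\right)\ge\frac{1-\eta}{E_i}.
\]
\end{IEEEproof}

The constant $C$ is optimal. Fix $m$, let $k\to\infty$ with $s_i/k\to\sigma_i>0$, and suppose that $\sum_i\sigma_i\ln q/t_i<C$. Sample uniformly from $n=k^3$ strands, and give file $i$ a fraction of them larger than $\sigma_i\ln q/(Ct_i)$. Fill these strands with a random codebook drawn from a capacity-achieving distribution, and stop after $\lceil t_ik\rceil$ reads. With probability tending to one, the sampled indices are distinct and the code seen for file $i$ has rate bounded below $C$. By the random coding theorem~\cite{ct}, some choice of codebooks has vanishing error probability.

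\begin{corollary}\label{cor:shannon}
Fix a channel satisfying~\eqref{eq:ratio} and let $m=k$. Let $E^*(k,\epsilon)$ be the infimum of $\max_iE_i$ over all codes, sampling distributions, and decoders with error probability at most $\epsilon$. Then
\[
\lim_{\epsilon\to0}\liminf_{k\to\infty}\frac{E^*(k,\epsilon)}k
=\lim_{\epsilon\to0}\limsup_{k\to\infty}\frac{E^*(k,\epsilon)}k=\frac{\ln q}{C}.
\]
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:random}. For the upper bound, apply the construction above to the whole archive as one file.
\end{IEEEproof}

Assumption~\eqref{eq:ratio} cannot be dropped. The noiseless binary channel has $\ln q/C=1$, yet $E^*(k,0)<0.79k$ for large $k$~\cite{fountain}.

Our function $\psi$ tends to zero very slowly. For linear codes and additive noise, Theorem~\ref{thm:worst} gives a weaker constant but is effective as soon as $\epsilon$ is well below the raw error rate.

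\begin{corollary}\label{cor:additive}
Suppose that the code is linear and that the channel adds noise in $\F_q$ which takes no value with probability above $1-\delta$. If each file is retrieved with error probability at most $\epsilon<\delta$, then $\sum_i s_i/E_i\le(1-\epsilon/\delta)^{-2}$.
\end{corollary}

\begin{IEEEproof}
Define $T_i$ in the read model with $L=1$. If $\tau_i<T_i$, the sampled indices determine a message $x^*$ with $x_i^*\ne0$ whose codeword is nonzero on at most one of the first $\tau_i$ reads. Reveal the coset $X+\F_qx^*$. Its $q$ members have distinct $i$-th files, and their posterior probabilities are either uniform or the probabilities of the $q$ noise values. The decoder therefore errs with conditional probability at least $\delta$, and so $\Pr[\tau_i<T_i]\le\epsilon/\delta$. By the Cauchy--Schwarz inequality,
\[
(1-\epsilon/\delta)^2\le\Pr[\tau_i\ge T_i]^2\le E_i\,\E\bigl[1/(T_i-1)\bigr].
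\]
Multiply by $s_i/E_i$, sum over $i$, and apply~\eqref{eq:worst}.
\end{IEEEproof}

\section{Linear Codes with Many Errors}\label{sec:linear}

We return to worst-case errors. The codes of Corollary~\ref{cor:pet} spread every file over every strand, so the files share one error budget. With file-dedicated codes, all errors may fall on one file, and each file pays for the budget separately. We show that a linear code can do no better, asymptotically, than to merge files into groups that pay once each.

\subsection{Dimension Tracking}

Fix a linear code in the read or strand model. Put $v_a:=g_{\zeta_a}$ and $V_u:=\langle v_1,\ldots,v_u\rangle$, with $V_0=\{0\}$. Then $d_i(u)$ is the least number of nonzero products $x\cdot v_a$, $a\le u$, over all $x$ not orthogonal to $F_i$. In particular, $d_i(u)>0$ exactly when $F_i\subseteq V_u$. For $u<u'$, let
\[
K(u,u'):=|\{a:u<a\le u',\ v_a\notin V_u\}|.
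\]

\begin{lemma}\label{lem:singleton}
If $F_i\not\subseteq V_u$ and $d_i(u')>L$ for an integer $L\ge0$, then
\[
K(u,u')\ge\dim V_{u'}-\dim V_u+L>L.
\]
\end{lemma}

\begin{IEEEproof}
Choose $f\in F_i\setminus V_u$. Then $f\in V_{u'}$, so $r:=\dim V_{u'}-\dim V_u\ge1$. Complete $f$ to a basis of $V_{u'}/V_u$ with $r-1$ observed columns. Choose $x$ orthogonal to $V_u$ and to these columns, with $x\cdot f=1$. It shows that $L+1\le d_i(u')\le K(u,u')-(r-1)$.
\end{IEEEproof}

As in~\cite{barlev,vb}, we next follow the dimension of a projection of $V_u$. Here we compare it with the fraction of later observations that would still increase it. Fix a number $N$ of observations. For a subspace $U$ and $u<N$, let $\gamma_u(U)$ be the fraction of positions $u<a\le N$ with $v_a\notin V_u+U$.

\begin{lemma}\label{lem:projection}
For $0<t<N$ and $\eta>0$, the inequality
\[
\dim(V_t+U)-\dim U\ge t\bigl(\gamma_t(U)-\eta\bigr)
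\]
fails with probability at most $\exp(-\eta^2t(N-t)/N)$.
\end{lemma}

\begin{IEEEproof}
Condition on the multiset of the first $N$ observations, so that their order is uniformly random. Write $\gamma_u=\gamma_u(U)$, and let $\chi_{u+1}$ indicate that $v_{u+1}\notin V_u+U$. Given the first $u$ observations, $\chi_{u+1}$ has mean $\gamma_u$. Since the span only grows,
\[
(N-u-1)\gamma_{u+1}\le(N-u)\gamma_u-\chi_{u+1}.
\]
Let $J_u:=\dim(V_u+U)-\dim U-u\gamma_u$. Then $J_0=0$ and
\[
J_{u+1}-J_u=\chi_{u+1}-\gamma_u+(u+1)(\gamma_u-\gamma_{u+1})
\ge\frac{N}{N-u-1}(\chi_{u+1}-\gamma_u).
\]
The right sides are martingale differences. For $u<t$, the squared lengths of their ranges sum to at most
\[
\sum_{u=0}^{t-1}\frac{2N^2}{(N-u-1)(N-u)}=\frac{2Nt}{N-t}.
\]
The Azuma--Hoeffding inequality~\cite{hoeffding,mcdiarmid} now bounds $\Pr[J_t<-\eta t]$ as claimed.
\end{IEEEproof}

\begin{theorem}[Grouping Bound]\label{thm:group}
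Let $u_1\le\cdots\le u_m$ and $L_1,\ldots,L_m\ge L\ge1$ be integers. Suppose that a linear code over any finite field has
\[
\Pr\bigl[d_i(u_i)>L_i\text{ for all }i\bigr]\ge\tfrac12.
\]
Then $[m]$ has a partition into intervals $B_1,\ldots,B_J$, with first elements $a_1<\cdots<a_J$, such that
\[
\sum_{j=1}^J\frac{s(B_j)+L_{a_j}}{u_{a_j}}\le1+2\eta\left(1+\ln\frac{u_m}{u_1}\right),
\qquad\eta:=\sqrt{\frac{2\ln(5m^2)}{L}}.
\]
\end{theorem}

\begin{IEEEproof}
Let $N=u_m$ and $U_b:=F_1+\cdots+F_b$. Consider the following events, for $a,b\in[m]$.
\begin{enumerate}
\item If $L\le u_a\le N-L$, the inequality of Lemma~\ref{lem:projection} holds for $t=u_a$ and $U=U_b$.
\item If $u_b-u_a\ge L$, then $K(u_a,u_b)\le(u_b-u_a)(\gamma_{u_a}(\{0\})+\eta)$.
\end{enumerate}
Each fails with probability at most $\exp(-\eta^2L/2)=1/(5m^2)$. For the second kind, this is Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, applied given the first $u_a$ observations and the multiset of the first $N$. Hence there is an outcome in which all these events hold and $d_i(u_i)>L_i$ for all $i$. Fix it.

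Set $a_1=1$. Given $a_j$, put $\ell_j:=u_{a_j}$, and let $a_{j+1}$ be the least $i$ with $F_i\not\subseteq V_{\ell_j}$. Then $a_{j+1}>a_j$. If there is no such $i$, set $J=j$ and $a_{J+1}=m+1$. Let $B_j:=\{a_j,\ldots,a_{j+1}-1\}$, $S_j:=s(B_1)+\cdots+s(B_j)$, and $r_j:=\dim V_{\ell_j}$, with $\ell_0=S_0=r_0=0$. Put $\theta_0:=1$, $\theta_J:=0$, and $\theta_j:=\gamma_{\ell_j}(\{0\})$ for $0<j<J$.

Lemma~\ref{lem:singleton} shows that $\ell_j-\ell_{j-1}>L$. Together with the events of the second kind, which are not needed for $j=1$, it gives
\begin{equation}\label{eq:step}
r_j-r_{j-1}+L_{a_j}\le(\ell_j-\ell_{j-1})(\theta_{j-1}+\eta).
\end{equation}
The space $U_{a_{j+1}-1}$ has dimension $S_j$ and lies in $V_{\ell_j}$. The events of the first kind therefore give
\[
z_j:=r_j-\ell_j(\theta_j-\eta)\ge S_j\qquad(0<j<J).
\]
With the same definition, $z_0=0$ and $z_J\ge k=S_J$. Inequality~\eqref{eq:step} can be rewritten as
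\[
\frac{z_j-z_{j-1}+L_{a_j}}{\ell_j}\le\theta_{j-1}-\theta_j+2\eta\,\frac{\ell_j-\ell_{j-1}}{\ell_j}.
\]
Sum over $j$. The right side is at most $1+2\eta(1+\ln(u_m/u_1))$. On the left, each $z_j$ with $j\ge1$ has a nonnegative coefficient, because the $\ell_j$ increase. Replacing $z_j$ by $S_j$ proves the theorem.
\end{IEEEproof}

\subsection{The Achievable Region}

Fix $m$, positive $\sigma_1,\ldots,\sigma_m$ with sum one, and $\alpha\ge0$, $0\le\beta<1$ with $\alpha+\beta>0$. We now allow the budget to grow with the number of observations, and set
\[
T_i:=\min\{u:d_i(u)>\alpha k+\beta u\}.
\]
For example, $\alpha=0$ and $\beta=2\delta$ protects against errors in any fraction $\delta$ of the observations.

A vector $(t_1,\ldots,t_m)\in(0,\infty)^m$ is \emph{achievable} if some sequence of codes, over fields that may grow, has $k\to\infty$, $s_i/k\to\sigma_i$, and $\limsup E_i/k\le t_i$ for all $i$. In the read model, $n$ and $p$ are unrestricted and we put $\varphi(t):=t$. In the strand model, we require $n/k\to\nu$ for a fixed $\nu\ge1$ and put $\varphi(t):=\nu(1-e^{-t/\nu})$. The next two lemmas pass between expectations and fixed deadlines.

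\begin{lemma}\label{lem:deadline}
Suppose that a sequence of codes achieves $(t_1,\ldots,t_m)$. Along a subsequence there are integers $u_i,L_i$ such that
\[
u_i/k\to y_i\in[\sigma_i,\varphi(t_i)],\qquad L_i/k\to\alpha+\beta y_i,\qquad\Pr[d_i(u_i)>L_i]\to1.
\]
\end{lemma}

\begin{IEEEproof}
First, $\limsup\E[T_i]/k\le\varphi(t_i)$. In the strand model this follows from $c_n(u)\ge n\ln\frac{n+1}{n+1-u}$ and Jensen's inequality. Let $b:=\lceil\E[T_i]\rceil=O(k)$. Markov's inequality gives $\Pr[T_i\le b]\ge1/(b+1)$, so some $u_i\le b$ has
\[
\Pr[d_i(u_i)>\alpha k+\beta u_i]\ge(b+1)^{-2}.
\]
Since $u_i$ symbols can determine file $i$, we have $u_i\ge s_i$.

The Doob martingale of $d_i(u_i)$ has increments bounded by one. In the read model this follows by replacing one observation. In the strand model it follows by transposing two indices, which changes the set of the first $u_i$ observations in at most one element. By the Azuma--Hoeffding inequality, $d_i(u_i)$ is within $k^{2/3}$ of its mean except with probability $\exp(-\Omega(k^{1/3}))$. For large $k$, the mean is therefore at least $\alpha k+\beta u_i-k^{2/3}$. Take $L_i=\lfloor\alpha k+\beta u_i-3k^{2/3}\rfloor$ and pass to a subsequence on which all $u_i/k$ converge.
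\end{IEEEproof}

\begin{lemma}\label{lem:tail}
Suppose that for every $y>\varphi(t_i)$, with $y<\nu$ in the strand model, there is $\lambda>0$ such that $u=\lceil yk\rceil$ satisfies
\[
\pi_k:=\Pr[d_i(u)\le(1+\lambda)(\alpha k+\beta u)]=O(1/k).
\]
In the strand model, suppose also that $T_i\le n$ for large $k$. Then $\limsup E_i/k\le t_i$.
\end{lemma}

\begin{IEEEproof}
In the strand model, $E_i\le c_n(u)+\pi_kc_n(n)=(\varphi^{-1}(y)+o(1))k$. In the read model, cut the reads into blocks of length $u$, and call a block bad if its separation is at most $(1+\lambda)(\alpha k+\beta u)$. If $T_i>ju$, then by superadditivity at least $j\lambda/(1+\lambda)$ of the first $j$ blocks are bad. This has probability at most $(2\pi_k^{\lambda/(1+\lambda)})^j$. Summing over $j\ge1$ gives $E_i\le(1+o(1))u$. In both models, let $y$ decrease to $\varphi(t_i)$.
\end{IEEEproof}

For nonempty $B\subseteq[m]$, define its \emph{load}
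\[
\Lambda(B):=\beta+\frac{\alpha+\sum_{i\in B}\sigma_i}{\varphi(\min_{i\in B}t_i)}.
\]

\begin{theorem}\label{thm:region}
With the parameters fixed as above, the following hold in both the read and strand models.
\begin{enumerate}
\item A vector $(t_1,\ldots,t_m)$ is achievable by linear codes if and only if some partition $\mathcal P$ of $[m]$ satisfies
\begin{equation}\label{eq:linear}
\sum_{B\in\mathcal P}\Lambda(B)\le1.
\end{equation}
Direct sums of systematic MDS codes with uniform sampling suffice.
\item It is achievable by arbitrary codes if and only if every $b_i:=(1-\beta)\varphi(t_i)-\alpha$ is positive and
\begin{equation}\label{eq:all}
\sum_{i=1}^m\frac{\sigma_i}{b_i}\le1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the converses, take $u_i,L_i$ from Lemma~\ref{lem:deadline}. For linear codes, sort the files by $u_i$ and apply Theorem~\ref{thm:group}. Its error term tends to zero, since all $u_i$ and $L_i$ are of order $k$. Along a subsequence the partition is constant, and in the limit
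\[
\sum_{B\in\mathcal P}\left(\beta+\frac{\alpha+\sum_{i\in B}\sigma_i}{\min_{i\in B}y_i}\right)\le1.
\]
As $y_i\le\varphi(t_i)$, this implies~\eqref{eq:linear}. For arbitrary codes, $d_i(u_i-L_i+1)>1$ with probability tending to one. Theorem~\ref{thm:worst} with budget one gives $\sum_i s_i/(u_i-L_i)\le1+o(1)$. Since $(u_i-L_i)/k\to(1-\beta)y_i-\alpha\le b_i$, we obtain $b_i>0$ and~\eqref{eq:all}.

For achievability, use uniform sampling. In the read model take $n=k^3$, so that $O(k)$ observations are distinct except with probability $O(1/k)$. Given~\eqref{eq:linear}, assign to each group $B$ an asymptotic fraction at least $\Lambda(B)$ of the strands. Encode its $s(B)$ symbols on them with a systematic Reed--Solomon code. If $z$ distinct strands of $B$ have been observed, every $i\in B$ has separation at least $z-s(B)+1$. Moreover,
\[
\Lambda(B)\,y-\sum_{j\in B}\sigma_j>\alpha+\beta y\qquad\text{for all }y>\varphi(t_i).
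\]
Chebyshev's inequality for $z$ now verifies the first hypothesis of Lemma~\ref{lem:tail}. In the strand model, taking $y=\nu$ verifies $T_i\le n$.

Given~\eqref{eq:all}, use the construction of Corollary~\ref{cor:pet} with row dimensions $\lceil s_ib_i/\sigma_i\rceil$. Then $\lceil yk\rceil$ distinct strands give separation at least $(y-b_i-o(1))k$, and $y-b_i>\alpha+\beta y$ for $y>\varphi(t_i)$. Lemma~\ref{lem:tail} applies again.
\end{IEEEproof}

Minimizing the left side of~\eqref{eq:linear} resembles the lot-sizing problem of Wagner and Whitin~\cite{ww}. Each group incurs a setup cost, and a file can avoid that cost by joining a group with an earlier deadline.

The two regions can differ by an arbitrarily large factor. In the read model, take $\alpha=0$, $m\ge1/\beta$, and $\sigma_{i+1}=R\sigma_i$ for a large $R$. Arbitrary codes achieve $t_i=m\sigma_i/(1-\beta)$ for all $i$. A partition satisfying~\eqref{eq:linear} has fewer than $1/\beta$ groups, so two files share a group. The smaller of them has $t_i\ge R\sigma_i$.

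\subsection{The Region in Terms of Mixed Columns}

Let $m=2$. A column is \emph{mixed} if it lies in neither $F_1$ nor $F_2$, and $M$ denotes the number of mixed columns. Write $\Lambda_i:=\Lambda(\{i\})$ and $\Lambda_{12}:=\Lambda(\{1,2\})$.

\begin{theorem}\label{thm:mixed}
In the setting of Theorem~\ref{thm:region}, let $m=2$, let sampling be uniform, and let $0\le\mu\le1$. A pair $(t_1,t_2)$ is achievable by linear codes with $\limsup M/n\le\mu$ if and only if
\[
\Lambda_1+\Lambda_2\le
\begin{cases}
1&\text{if }\Lambda_{12}>1,\\
1+\mu&\text{if }\Lambda_{12}\le1.
\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
If $\Lambda_{12}>1$, the claim follows from Theorem~\ref{thm:region}, since file-dedicated codes have $M=0$. Suppose that $\Lambda_{12}\le1$.

The converse follows the column count of~\cite[Sec.~IV]{vb}. Let $n_i$ columns have a nonzero projection onto $F_i$, so that $n_1+n_2\le n+M$. Suppose that $z_i$ of the first $u_i$ observations are such columns. Some nonzero message supported on file $i$ is orthogonal to $\min\{z_i,s_i-1\}$ of them and to all other observed columns that have zero projection. Hence $d_i(u_i)>L_i$ forces $z_i\ge s_i+L_i$. Since $\E[z_i]=u_in_i/n$, Lemma~\ref{lem:deadline} gives $n_i/n\ge\Lambda_i-o(1)$ along a subsequence. Thus $\Lambda_1+\Lambda_2\le1+\mu$.

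For achievability, note that $\Lambda_i\le\Lambda_{12}\le1$. We can therefore choose $\rho_i\in[\max\{\Lambda_i,\mu\},1]$ with $\rho_1+\rho_2=1+\mu$. Restrict an asymptotic fraction $\rho_i-\mu$ of the columns to $F_i$, and leave the remaining fraction $\mu$ unrestricted. Choose the entries so that:
\begin{enumerate}
\item any $s_i$ columns not restricted to $F_{3-i}$ have independent projections onto $F_i$;
\item any $k$ columns, of which at most $s_i$ are restricted to $F_i$ for each $i$, are independent.
\end{enumerate}
Each relevant determinant is a nonzero polynomial in the entries, as is seen by substituting distinct unit vectors. Such a choice therefore exists over a sufficiently large field.

Consider $u$ distinct columns, $z_1$ of them not restricted to $F_2$, and a message $x$ with $x_1\ne0$. If $x_2=0$, the first property shows that its weight on these columns is at least $z_1-s_1+1$. If $x_2\ne0$, it shows that $x$ is orthogonal to fewer than $s_i$ columns restricted to $F_i$, for each $i$. By the second property, the weight is then at least $u-k+1$. Finally,
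\[
\min\{\rho_1y-\sigma_1,\ y-1\}>\alpha+\beta y\qquad\text{for all }y>\varphi(t_1),
\]
because $\rho_1\ge\Lambda_1$ and $\Lambda_{12}\le1$. Lemma~\ref{lem:tail} applies as in the preceding proof, and file~2 is symmetric.
\end{IEEEproof}

Thus mixed columns do not enlarge the asymptotic region when one file must be retrieved sooner than a single MDS code retrieves both. Otherwise, they attain the full allowance $M/n$ that appears in the projection bound of~\cite{vb}. In particular, a point with $\Lambda_1+\Lambda_2=1$, as achieved by file-dedicated MDS codes, is Pareto-optimal in the region of all linear codes exactly when $\Lambda_{12}>1$.

\section{Conclusion}\label{sec:conclusion}

We proved sharp hyperbolic bounds for any number of files under a positive worst-case error budget, and under memoryless noise with bounded likelihood ratios and vanishing error probability. In both settings, an optimal way to guarantee random access to every symbol is to decode the whole archive. For a fixed number of files, a budget proportional to $k$, and growing fields, we showed that grouped MDS codes are asymptotically optimal among linear codes. Several problems remain.
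\begin{itemize}
\item Find the region when each strand consists of a fixed number of subfield symbols and the code is linear over the subfield. It should interpolate between~\eqref{eq:linear} and~\eqref{eq:all}.
\item Find the region with many errors over a fixed field. Our converses remain valid there, but the constructions need growing fields.
\item Determine the random-access constant at a fixed error probability, and the rate of convergence in Corollary~\ref{cor:shannon}.
\end{itemize}

\end{document}
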